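# Sharp Exponential Lower Bounds for Deflationary Multiset Canonical Correlation Analysis of Chain-Correlated Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multiset Canonical Correlation Analysis (mCCA) extracts one variable from each of $K$ datasets by maximizing a function of their correlation matrix. We show that for Joint Blind Source Separation (JBSS), this approach has a limit that no choice of the function removes. Our example has two well-conditioned source component vectors that are correlated only between neighboring datasets, with correlations $0<a<b<1/2$. If one covariance entry is perturbed by an amount of order $(a/b)^{K/2}$, every objective function that attains its maximum has a maximizer with a constant error in some dataset. For a sparse non-Gaussian distribution of these sources, every objective function needs on the order of $K(b/a)^K$ samples to reliably exclude such maximizers. For Gaussian sources and $V\to\infty$ samples, every smooth nondegenerate objective function, including the five classical ones, has a worst-dataset mean squared error of order at least $(b/a)^K/V$. One explicit objective function attains all three orders. In contrast, ordinary CCA of neighboring datasets separates the same Gaussian sources with $O(\log K)$ samples.**

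***Index Terms*—multiset canonical correlation analysis, joint blind source separation, deflation, lower bounds, statistical efficiency.**

## I. Introduction

Many studies record related datasets from several subjects, sensors, or time windows, and look for latent components that correspond across them. For two datasets, the classical tool is Canonical Correlation Analysis (CCA) [2]. For more than two, multiset CCA (mCCA) forms one linear combination per dataset and maximizes a function of the correlation matrix of these combinations. Further components are then found by deflation. Kettenring [3] collected five such objective functions, known as `sumcor`, `maxvar`, `minvar`, `genvar`, and `ssqcor`. Later proposals added others, for example functions that use only selected pairs of datasets [4].

When mCCA is used for Joint Blind Source Separation (JBSS), the choice of the objective function matters. Li et al. [5] gave conditions under which mCCA identifies the sources, and the conditions under which any second-order method can do so are known from [6], [7]. Lehmann et al. [1] recently compared the five classical methods. They proved identification conditions for `sumcor`, conjectured conditions for `minvar`, and found in simulations with 100 datasets that `genvar` appears to be the most statistically efficient. This raises the question of how much more could be gained from a better objective function.

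Existing negative results do not settle this question. The closest is that of Richard et al. [8], who showed that the eigenvector-based mCCA method is sensitive to sampling noise when its leading eigenvalues are close. That observation concerns one objective function, and [1] suggests that `genvar` tolerates even equal eigenvalues. The Cramér–Rao bound of [7] applies to all unbiased estimators, so it cannot reveal a loss that is specific to mCCA. For a single mixing matrix, the costs of prewhitening [9] and of extracting one source at a time with FastICA [10] are well studied. Bi et al. [11] showed that diagonalizing a single linear combination of covariance matrices can lose a factor proportional to the number of sources. We know of no earlier lower bound that covers all mCCA objective functions.

Our contributions are as follows:

- We construct a well-conditioned model with two sources per dataset that satisfies the conditions stated in [1] for `sumcor`, `maxvar`, and `minvar`. After a covariance perturbation that is exponentially small in the number of datasets, no objective function can distinguish an accurate estimate from an inaccurate one.
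- For a sparse distribution of these sources, we deduce that every objective function has exponential sample complexity.
- For Gaussian sources, we prove an exponential lower bound on the asymptotic error of every smooth nondegenerate objective function. It follows from a general bound that allows any number of sources.
- We match the three bounds for our model up to constant factors, and we show that CCA of neighboring datasets avoids the exponential loss.

Sections II and III fix the notation and the estimation problem, and Section IV describes the sources. Section V states the lower bounds and Section VI the upper bounds. Section VII discusses their scope. The proofs are in the Appendix.

## II. Notation

Vectors and matrices are bold. The $n$th entry of $\mathbf v$ is $v(n)$, and $\mathbf e_n$ is the $n$th standard basis vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\succeq$ for the positive semidefinite order. There are $K$ datasets, $N$ sources per dataset, and $V$ samples. The pair of datasets $(k,k+1)$ is called *link* $k$.

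The scalar $C$ denotes a positive constant that may change from line to line. It depends only on the parameters $a$, $b$, and $\delta$ introduced below, and never on $K$, $V$, or the objective function.

## III. Background

### A. Joint Blind Source Separation

The datasets follow the model
$$\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}\in\mathbb R^N,\qquad k=1,\dots,K,$$
with unknown invertible matrices $\mathbf A^{[k]}$. The $n$th Source Component Vector (SCV) is $\mathbf s_n=[s_n^{[1]},\dots,s_n^{[K]}]^{\mathsf T}$. Its covariance matrix is $\mathbf C_n$, and $\rho_{n,k}$ is the $(k,k+1)$ entry of $\mathbf C_n$. As in [1], the source components have zero mean and unit variance, and different SCVs are uncorrelated.

Let $\mathbf C_{\mathbf s}$ be the covariance matrix of all $NK$ source components. A method receives an estimate of the covariance matrix of the data, which we write as $\mathbf A\widehat{\mathbf C}_{\mathbf s}\mathbf A^{\mathsf T}$ with $\mathbf A=\operatorname{blkdiag}(\mathbf A^{[1]},\dots,\mathbf A^{[K]})$. For $V$ independent samples, we use the uncentered sample covariance matrix, again as in [1].

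### B. mCCA with an arbitrary objective function

A Canonical Component Vector (CCV) $\mathbf u$ has the entries
$$u^{[k]}=(\mathbf t^{[k]})^{\mathsf T}\mathbf x^{[k]}=\mathbf g_k^{\mathsf T}\mathbf s^{[k]},\qquad \mathbf g_k=(\mathbf A^{[k]})^{\mathsf T}\mathbf t^{[k]}.$$
Let $\widehat{\mathbf C}_{\mathbf u}$ be its estimated covariance matrix. An *objective function* is any real function $\mathcal J$ on the $K\times K$ correlation matrices. A *solution* is a maximizer of
$$\max_{\mathbf t^{[1]},\dots,\mathbf t^{[K]}}\ \mathcal J(\widehat{\mathbf C}_{\mathbf u})\quad\text{subject to}\quad(\widehat{\mathbf C}_{\mathbf u})_{kk}=1,\quad k=1,\dots,K.\tag{1}$$
All CCVs below satisfy this constraint. In terms of the $\mathbf g_k$, problem (1) does not involve the mixing matrices.

Problem (1) is the first stage of deflationary mCCA. The classical objective functions are the sum of the entries, the sum of their squares, $\lambda_{\max}$, $-\lambda_{\min}$, and $-\det$. The all-at-once versions of `sumcor` and `maxvar` are also covered, because their first normalized CCV is that of deflationary `maxvar` [1, Theorem 1 and Appendix B]. Later stages do not revise the first CCV, so it suffices to study (1).

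### C. Accuracy of a solution

We measure the error of a CCV by
$$\operatorname{err}_n(\mathbf u)=\max_k\sqrt{1-\frac{g_k(n)^2}{\|\mathbf g_k\|^2}},\qquad \operatorname{err}(\mathbf u)=\min_n\operatorname{err}_n(\mathbf u).$$
Thus, $\operatorname{err}(\mathbf u)^2$ is the fraction of interfering power in the worst dataset, relative to the best matching SCV.

A CCV is *$\delta$-accurate* if $\operatorname{err}(\mathbf u)<\delta$. An objective function *succeeds at level $\delta$* if (1) has a solution and all solutions are $\delta$-accurate. The requirement on all solutions is necessary, since otherwise a constant function would succeed.

Two CCVs are *twins* if they have the same matrix $\widehat{\mathbf C}_{\mathbf u}$. If every $\delta$-accurate CCV has a twin that is not $\delta$-accurate, then no objective function succeeds at level $\delta$. This includes objective functions chosen with knowledge of the model and of the data.

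## IV. Chain-Correlated Sources

### A. Covariance matrices

Fix $0<a<b<1/2$ and an integer $m\ge1$, and set
$$\kappa=b/a,\qquad K=2m+2,\qquad p=m+1.$$
The *chain model* has $N=2$ SCVs with tridiagonal covariance matrices given by
$$(\rho_{1,k},\rho_{2,k})=\begin{cases}(b,a),&k<p,\\(a,b),&k\ge p.\end{cases}\tag{2}$$
There are $m$ links on each side of the central link $p$. The first SCV is more strongly correlated on the left, and the second on the right.

The model is benign by the usual measures. All eigenvalues of $\mathbf C_1$ and $\mathbf C_2$ lie in $[1-2b,1+2b]$, and neither matrix can be permuted to block-diagonal form. Every link has the two distinct canonical correlations $a$ and $b$.

The model also satisfies the conditions of [1, Theorems 3 and 4, Conjecture 1]. These ask for distinct largest eigenvalues that exceed all second-largest eigenvalues, and for distinct smallest eigenvalues. To check them, reverse the order of the datasets in $\mathbf C_1$. The resulting matrix is entrywise at most $\mathbf C_2$ and differs from it, so $\lambda_{\max}(\mathbf C_1)<\lambda_{\max}(\mathbf C_2)$ by the Perron–Frobenius theorem [12]. Both matrices contain the principal submatrix $\mathbf B$ of order $K-1$ with $m$ links $a$ followed by $m$ links $b$. By interlacing, both second-largest eigenvalues are at most $\lambda_{\max}(\mathbf B)<\lambda_{\max}(\mathbf C_1)$. Finally, conjugation by $\operatorname{diag}((-1)^k)$ maps $\mathbf C_n$ to $2\mathbf I-\mathbf C_n$, so the smallest eigenvalues differ as well.

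### B. Source distributions

We use two distributions with the covariance matrices (2). The *Gaussian sources* are jointly Gaussian.

To define the *sparse sources*, let $\mathbf e_{n,k}\in\mathbb R^{2K}$ be the basis vector that belongs to $s_n^{[k]}$, and let $\omega=1-2b$. Let $\mathbf z_1,\dots,\mathbf z_{4K}$ consist of

- the $2K-2$ vectors $\sqrt{\rho_{n,k}}\,(\mathbf e_{n,k}+\mathbf e_{n,k+1})$;
- the two vectors $\mathbf z_\pm=\sqrt{\omega/2}\,(\mathbf e_{1,p}\pm\mathbf e_{2,p+1})$;
- the $2K$ vectors $\sqrt{d_{n,k}}\,\mathbf e_{n,k}$, where $d_{n,k}\ge0$ is chosen so that $\sum_i\mathbf z_i\mathbf z_i^{\mathsf T}$ has unit diagonal.

Then $\sum_i\mathbf z_i\mathbf z_i^{\mathsf T}=\mathbf C_{\mathbf s}$. A sample is $\pm\sqrt{4K}\,\mathbf z_i$, with the index and the sign drawn uniformly and independently. Its entries are bounded by $2\sqrt K$. The two SCVs are uncorrelated, as [1] requires, but they are not independent.

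## V. Lower Bounds for mCCA

The mechanism is visible on a single link in the right half of the chain. Suppose that $u^{[k]}=s_1^{[k]}\cos\theta_k+s_2^{[k]}\sin\theta_k$. The correlation on link $k$ is then
$$a\cos\theta_k\cos\theta_{k+1}+b\sin\theta_k\sin\theta_{k+1}.$$
As a function of $\theta_{k+1}$, it is symmetric about the angle $\arctan(\kappa\tan\theta_k)$. A step back toward the true source therefore gives the same correlation as a step further away from it. A small error at the center can thus grow by the factor $\kappa$ on every link without being visible to the objective function. The second SCV has the same problem in the left half, so neither SCV is safe to extract first.

From now on, we fix an accuracy level $0<\delta<a/(a+b)$.

### A. Perturbed covariance matrices

**Theorem 1** (Instability of every objective function)**.** *In the chain model, let $\widehat{\mathbf C}_{\mathbf s}$ equal $\mathbf C_{\mathbf s}$, except that the covariance of $s_1^{[p]}$ and $s_2^{[p+1]}$ is $\eta$ instead of zero, where*
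$$a\kappa^{-m}\le|\eta|<\min\{1-2b,\ a-(a+b)\delta\}.$$
*Then $\widehat{\mathbf C}_{\mathbf s}$ is positive definite, and every $\delta$-accurate CCV has a twin that is not $\delta$-accurate. Hence, no objective function succeeds at level $\delta$.*

The proof is in Appendix A. For $a=0.2$, $b=0.4$, $\delta=0.3$, and $K=100$, the perturbation $\eta=4\cdot10^{-16}$ is sufficient.

### B. Finite samples

For the sparse sources, sampling produces a perturbation of this kind.

**Theorem 2** (Sample complexity of every objective function)**.** *Draw $V$ samples of the sparse sources. The probability that there exists an objective function that succeeds at level $\delta$ is at most*
$$C\left(\sqrt{\frac{K^3}{V}}+\sqrt{\frac{V}{K\kappa^{2m}}}\right).$$

The proof is in Appendix B. Define the *sample complexity* as the smallest $V_0$ such that the success probability is at least $1/2$ for all $V\ge V_0$. For large $K$, Theorem 2 shows that it is at least $K\kappa^{2m}/C$ for every objective function.

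### C. Statistical efficiency for Gaussian sources

Gaussian sampling noise affects all pairs of datasets, so the twin construction does not apply directly. The exponential loss nevertheless persists for smooth objective functions.

To remove the sign ambiguity, let $\bar{\mathcal J}(\mathbf C)=\max_{\mathbf D}\mathcal J(\mathbf D\mathbf C\mathbf D)$, where $\mathbf D$ ranges over the diagonal sign matrices. Every solution for $\mathcal J$ is a solution for $\bar{\mathcal J}$. We call $\mathcal J$ *regular at $\mathbf C_n$* if

1. $\bar{\mathcal J}$ is twice continuously differentiable near $\mathbf C_n$, as a function of the off-diagonal entries $c_{kl}=c_{lk}$, and
2. for every $k$, there is an $l\ne k$ with $\partial\bar{\mathcal J}/\partial c_{kl}\ne0$ at $\mathbf C_n$.

The second condition says that no dataset is ignored to first order.

All five classical objective functions are regular at both matrices of the chain model. For each of them, $\bar{\mathcal J}=\mathcal J$ near $\mathbf C_n$. The derivatives of `sumcor` and `ssqcor` are nonzero on the links. For `maxvar` and `minvar`, the extreme eigenvalues are simple and their eigenvectors have no zero entries, by the Perron–Frobenius theorem and the conjugation in Section IV-A. For `genvar`, the derivatives are proportional to the entries of $\mathbf C_n^{-1}$. Each row of this matrix has a nonzero off-diagonal entry, because no $\mathbf e_k$ is an eigenvector of $\mathbf C_n$.

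The next theorem requires a chain structure only in the last datasets, and it makes no assumption on eigenvalue gaps.

**Theorem 3** (Error amplification along a chain)**.** *Consider $N\ge2$ jointly Gaussian, mutually uncorrelated SCVs with $\mathbf C_j\succeq\lambda\mathbf I$ for all $j$, where $\lambda>0$. Suppose that for some $n\ne n'$ and $\ell<K$,*

1. *rows $\ell+1,\dots,K$ of $\mathbf C_n$ and $\mathbf C_{n'}$ vanish outside the three central diagonals, and*
2. *$|\rho_{n',k}|\ge|\rho_{n,k}|>0$ for $k=\ell,\dots,K-1$.*

*Let $\mathcal J$ be a fixed objective function that is regular at $\mathbf C_n$. For $t>0$, let $P_V(t)$ be the probability that problem (1) for $\bar{\mathcal J}$ has a local maximizer with $\operatorname{err}_n(\mathbf u)\le t/\sqrt V$. Then*
$$\limsup_{V\to\infty}P_V(t)\le\frac{t}{\lambda}\prod_{k=\ell}^{K-1}\left|\frac{\rho_{n,k}}{\rho_{n',k}}\right|.\tag{3}$$
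*In particular, for the Gaussian sources of the chain model, if $\mathcal J$ is regular at $\mathbf C_1$ and $\mathbf C_2$, then every measurable choice of solutions satisfies*
$$\liminf_{V\to\infty}V\,\mathbb E\{\operatorname{err}(\mathbf u)^2\}\ge\frac{(1-2b)^2}{12}\,\kappa^{2m}.\tag{4}$$

The proof is in Appendix C. Since (3) covers all local maximizers, initializing an algorithm at the true sources does not help. For $a=0.2$, $b=0.4$, and $K=100$, the right side of (4) exceeds $10^{27}$.

## VI. Upper Bounds

In this section, $\Delta_k$ is the spectral norm of the $4\times4$ principal block of $\widehat{\mathbf C}_{\mathbf s}-\mathbf C_{\mathbf s}$ that belongs to datasets $k$ and $k+1$. We set $\mu=1$ for the Gaussian sources and $\mu=K$ for the sparse sources. If the estimated covariance matrix of some dataset is singular, we count the error as one.

### A. An objective function of optimal order

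The lower bounds are attained by a weighted `sumcor` of the type considered in [4],
$$\mathcal J_\varepsilon(\mathbf C)=\sum_{k=1}^{K-1}\varepsilon^{|k-p|}c_{k,k+1}.$$
For $\varepsilon>0$, this function is regular at $\mathbf C_1$ and $\mathbf C_2$.

**Theorem 4** (Sharpness)**.** *In the chain model, let $\varepsilon=c_0\kappa^{-m}$ with a sufficiently small constant $c_0=c_0(a,b)>0$. For every positive semidefinite $\widehat{\mathbf C}_{\mathbf s}$, every solution for $\mathcal J_\varepsilon$ satisfies*
$$\operatorname{err}(\mathbf u)\le C\sum_{k=1}^{K-1}\kappa^{m-|k-p|}\Delta_k.$$
*For $V$ samples of either source distribution, the largest error of a solution has mean square at most $C\mu\kappa^{2m}/V$.*

The proof is in Appendix D.

### B. CCA of neighboring datasets

The loss is not caused by a lack of information in the data. Consider the following procedure, which we call *neighbor CCA*:

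1. Perform CCA on every link.
2. For dataset $k<K$, keep its two canonical variables from link $k$. For dataset $K$, keep those from link $K-1$.
3. Starting from dataset 1, attach to each variable the variable of the next dataset with which it has the larger absolute correlation.

**Theorem 5** (Stability of neighbor CCA)**.** *In the chain model, both CCVs of neighbor CCA have error at most $C\max_k\Delta_k$. They estimate different SCVs if $\max_k\Delta_k\le1/C$. For $V\ge\mu\log K$ samples of either source distribution, their mean squared errors are at most $C\mu\log K/V$.*

This follows from standard perturbation bounds, as shown in Appendix E. Table I compares the results, using $2m=K-2$.

**Table I.** Orders of magnitude in the chain model for fixed $a$, $b$, and $\delta$. The Gaussian lower bound is for regular objective functions and $V\to\infty$.

| | Best mCCA objective function | Neighbor CCA |
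|---|---|---|
| Tolerated covariance perturbation | $\Theta(\kappa^{-K/2})$ | $\Omega(1)$ |
| Sample complexity, sparse sources | $\Theta(K\kappa^{K})$ | $O(K\log K)$ |
| Mean squared error, Gaussian sources | $\Theta(\kappa^{K}/V)$ | $O(\log K/V)$ |

## VII. Summary and Discussion

We have determined, up to constant factors, how well any deflationary mCCA objective function can perform in the chain model under the three criteria of Table I. In each case, the best one is exponentially worse than CCA of neighboring datasets. This has two consequences:

- No objective function, whether `genvar` or one yet to be proposed, has a polynomial sample guarantee over all well-conditioned models with bounded-below link correlations and gaps, even for sources bounded by $2\sqrt K$. Sharper identification conditions cannot change this.
- When datasets are ordered and correlated mainly with their neighbors, methods that compare the sources within each dataset deserve preference. Neighbor CCA locates the weaker source as the direction uncorrelated with the stronger one. The correlation matrix of a single CCV does not contain this information.

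These results do not conflict with the simulations in [1], which use dense SCV covariance matrices. They also do not apply to criteria that involve all CCVs jointly, such as that of independent vector analysis [7].

Two restrictions remain. First, our error refers to the worst dataset, and Theorems 1 and 2 do not give a constant lower bound on an average over datasets. Second, the Gaussian lower bound is asymptotic in $V$ and assumes regularity. We have not proved a Gaussian analogue of Theorem 2.

## Appendix

### A. Proof of Theorem 1

We proceed in three steps:

1. Construct a twin across one link.
2. Extend the construction along the chain.
3. Apply it to the perturbed model.

*Proof.* 1) For a nonzero $\mathbf v\in\mathbb R^2$, let $\angle\mathbf v\in[0,\pi/2]$ be the angle between the line through $\mathbf v$ and a fixed coordinate axis.

**Lemma 1.** *Let $0<\theta<\pi/2$. Let $\mathbf r,\mathbf r'\in\mathbb R^2$ be nonzero, with $\|\mathbf r'\|\ge\|\mathbf r\|$ and $\angle\mathbf r'\ge\angle\mathbf r$. Let $\mathbf w$ be a unit vector with $\angle\mathbf w\le\theta$ and $|\mathbf r^{\mathsf T}\mathbf w|\ge\|\mathbf r'\|\sin\theta$. Then there is a unit vector $\mathbf w'$ with*
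$$\mathbf r'^{\mathsf T}\mathbf w'=\mathbf r^{\mathsf T}\mathbf w,\qquad\angle\mathbf w'\ge\angle\mathbf w,\qquad\angle\mathbf w'\ge\min\{\angle\mathbf r',\theta\}.$$

To prove the lemma, put $c=\mathbf r^{\mathsf T}\mathbf w$ and
$$\gamma=\arccos\frac{|c|}{\|\mathbf r\|},\qquad\gamma'=\arccos\frac{|c|}{\|\mathbf r'\|}.$$
Then $0\le\gamma\le\gamma'\le\pi/2$. The triangle inequality for angles between lines gives $\angle\mathbf w\le\angle\mathbf r+\gamma$.

Use the fixed axis as the first coordinate, and orient both axes so that $\mathbf r'$ lies in the first quadrant. Set $\phi=\angle\mathbf r'+\gamma'$ and $\mathbf w'=\operatorname{sign}(c)[\cos\phi,\sin\phi]^{\mathsf T}$. Then $\mathbf r'^{\mathsf T}\mathbf w'=c$.

If $\phi\le\pi/2$, then $\angle\mathbf w'=\phi\ge\max\{\angle\mathbf w,\angle\mathbf r'\}$. Otherwise, $\pi/2<\phi\le\pi/2+\gamma'$, so $\sin\angle\mathbf w'\ge\cos\gamma'\ge\sin\theta$. In this case, $\angle\mathbf w'\ge\theta\ge\angle\mathbf w$. This proves Lemma 1.

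2) The next lemma allows the correlations to vary between links, as needed in Appendix B.

**Lemma 2.** *Let $\widehat{\mathbf C}_{\mathbf s}$ be block tridiagonal with $2\times2$ identity blocks on the diagonal. Let its $(k,k+1)$ blocks be*
$$\mathbf R_k=\begin{bmatrix}\beta_k&0\\0&\alpha_k\end{bmatrix}\ (k<p),\qquad\mathbf R_p=\begin{bmatrix}\alpha_p&\eta\\0&\beta_p\end{bmatrix},\qquad\mathbf R_k=\begin{bmatrix}\alpha_k&0\\0&\beta_k\end{bmatrix}\ (k>p),$$
*where $0<\alpha_k\le\beta_k$. Suppose that*
$$0<\delta\le\min_k\frac{\alpha_k-|\eta|}{\alpha_k+\beta_k},\qquad|\eta|\min\Big\{\prod_{k<p}\frac{\beta_k}{\alpha_k},\ \prod_{k>p}\frac{\beta_k}{\alpha_k}\Big\}\ge\alpha_p.\tag{5}$$
*Then every $\delta$-accurate CCV has a twin that is not $\delta$-accurate.*

Here, a CCV is given by unit vectors $\mathbf g_1,\dots,\mathbf g_K$. Its matrix $\widehat{\mathbf C}_{\mathbf u}$ is determined by the link correlations $c_k=\mathbf g_k^{\mathsf T}\mathbf R_k\mathbf g_{k+1}$. Put $\theta=\arcsin\delta$. By (5), we have $\delta\le1/2$ and
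$$\tan\theta\le\frac{\delta}{1-\delta}\le\frac{\alpha_p}{\beta_p}.\tag{6}$$
For a $\delta$-accurate CCV, every link satisfies
$$|c_k|\ge\alpha_k(1-\delta^2)-\beta_k\delta^2-|\eta|\delta\ge(\beta_k+|\eta|)\delta\ge\|\mathbf R_k\|\sin\theta.\tag{7}$$
The middle inequality holds because the difference of its two sides is
$$(1+\delta)\big(\alpha_k-(\alpha_k+\beta_k)\delta\big)-2|\eta|\delta\ge(1-\delta)|\eta|.$$

*Case $\operatorname{err}_1(\mathbf u)<\delta$.* Measure angles from the first axis. For $k\le p$, set $\mathbf g_k'=\operatorname{diag}(1,\pm1)\mathbf g_k$ with one common sign. This preserves $c_1,\dots,c_{p-1}$. Let $\mathbf r=\mathbf R_p^{\mathsf T}\mathbf g_p$ and
$$\mathbf r'=\mathbf R_p^{\mathsf T}\mathbf g_p'=[\alpha_pg_p(1),\ \eta g_p(1)\pm\beta_pg_p(2)]^{\mathsf T}.$$
Choose the sign so that $|r'(2)|=|\eta g_p(1)|+\beta_p|g_p(2)|$. Then
$$\|\mathbf r'\|\ge\|\mathbf r\|,\qquad\angle\mathbf r'\ge\angle\mathbf r,\qquad\tan\angle\mathbf r'\ge|\eta|/\beta_p.\tag{8}$$
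By (7), Lemma 1 applies with $\mathbf w=\mathbf g_{p+1}$. It gives a vector $\mathbf g'_{p+1}$ that preserves $c_p$ and satisfies $\angle\mathbf g'_{p+1}\ge\angle\mathbf g_{p+1}$ and $\tan\angle\mathbf g'_{p+1}\ge\min\{|\eta|/\beta_p,\tan\theta\}$.

For $k>p$ and any unit vector $\mathbf v$,
$$\|\mathbf R_k\mathbf v\|^2=\alpha_k^2+(\beta_k^2-\alpha_k^2)\sin^2\angle\mathbf v,\qquad\tan\angle(\mathbf R_k\mathbf v)=\frac{\beta_k}{\alpha_k}\tan\angle\mathbf v.$$
Both are nondecreasing in $\angle\mathbf v$. Hence, if $\angle\mathbf g'_k\ge\angle\mathbf g_k$, Lemma 1 applies to $\mathbf R_k\mathbf g_k$, $\mathbf R_k\mathbf g'_k$, and $\mathbf g_{k+1}$. It gives a vector $\mathbf g'_{k+1}$ that preserves $c_k$, with $\angle\mathbf g'_{k+1}\ge\angle\mathbf g_{k+1}$ and
$$\tan\angle\mathbf g'_{k+1}\ge\min\Big\{\frac{\beta_k}{\alpha_k}\tan\angle\mathbf g'_k,\ \tan\theta\Big\}.$$
By induction, we obtain a twin $\mathbf u'$. By (5) and (6), $\angle\mathbf g'_K\ge\theta$, so $\operatorname{err}_1(\mathbf u')\ge\delta$. Moreover, $\operatorname{err}_2(\mathbf u')\ge|g'_1(1)|>\sqrt{1-\delta^2}>\delta$.

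*Case $\operatorname{err}_2(\mathbf u)<\delta$.* Measure angles from the second axis, and set $\mathbf g'_k=\operatorname{diag}(\pm1,1)\mathbf g_k$ for $k\ge p+1$. Let $\mathbf r=\mathbf R_p\mathbf g_{p+1}$ and
$$\mathbf r'=\mathbf R_p\mathbf g'_{p+1}=[\pm\alpha_pg_{p+1}(1)+\eta g_{p+1}(2),\ \beta_pg_{p+1}(2)]^{\mathsf T}.$$
For the sign that maximizes $|r'(1)|$, (8) holds again. On the links $k<p$, the second coordinate has the smaller correlation $\alpha_k$. The same induction therefore runs to the left and gives a twin with $\angle\mathbf g'_1\ge\theta$ and $|g'_K(2)|>\delta$. This twin is not $\delta$-accurate, which proves Lemma 2.

3) In Theorem 1, the perturbation has norm $|\eta|<1-2b$, so $\widehat{\mathbf C}_{\mathbf s}$ is positive definite. The bounds on $\eta$ give (5) with $\alpha_k=a$ and $\beta_k=b$. ∎

### B. Proof of Theorem 2

We proceed in two steps:

1. Bring the sample covariance matrix into the form of Lemma 2.
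2. Show that its entry $\eta$ is unlikely to be small.

*Proof.* 1) Let $M_i$ be the number of samples with index $i$, and put $f_i=4KM_i/V$. Then
$$\widehat{\mathbf C}_{\mathbf s}=\sum_if_i\mathbf z_i\mathbf z_i^{\mathsf T},\qquad\mathbb E\{f_i\}=1,\qquad\operatorname{Var}(f_i)\le4K/V.$$
For a constant $0<\epsilon_0\le1/8$, let $\mathcal G$ be the event $\sum_i|f_i-1|\le\epsilon_0$. Markov's inequality gives
$$\mathbb P(\mathcal G^c)\le8\epsilon_0^{-1}\sqrt{K^3/V}.\tag{9}$$

Since $\|\mathbf z_i\|\le1$, the sample variances satisfy $\sum_{n,k}|\hat\sigma_{n,k}^2-1|\le\epsilon_0$ on $\mathcal G$. Divide each source component by $\hat\sigma_{n,k}$. The resulting covariance matrix has the pattern of Lemma 2, with
$$\hat\rho_{n,k}=\frac{\rho_{n,k}f_{i(n,k)}}{\hat\sigma_{n,k}\hat\sigma_{n,k+1}},\qquad\eta=\frac{\omega(f_+-f_-)}{2\hat\sigma_{1,p}\hat\sigma_{2,p+1}}.$$
Here, $i(n,k)$ indexes the vector of SCV $n$ on link $k$, and $\pm$ index the vectors $\mathbf z_\pm$. Using $|\log y|\le2|y-1|$ for $y\ge1/2$, we obtain on $\mathcal G$
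$$\sum_{n,k}\Big|\log\frac{\hat\rho_{n,k}}{\rho_{n,k}}\Big|\le4\epsilon_0,\qquad\frac{\omega K}{V}|M_+-M_-|\le|\eta|\le\epsilon_0.\tag{10}$$

Fix $\delta'$ with $\delta<\delta'<a/(a+b)$. Choose $\epsilon_0$, independently of $K$ and $V$, so small that the following hold on $\mathcal G$:

- The order of the two correlations on each link is unchanged.
- The first condition in (5) holds for $\delta'$.
- Every $\delta$-accurate CCV is $\delta'$-accurate with respect to the rescaled sources.

By (10), both products in (5) are at least $e^{-4\epsilon_0}\kappa^m\ge\kappa^m/2$. As $\alpha_p\le1$, the second condition in (5) holds whenever
$$|M_+-M_-|\ge T:=\frac{2V}{\omega K\kappa^m}.$$
In that case, Lemma 2 gives every $\delta$-accurate CCV a twin that is not $\delta'$-accurate for the rescaled sources. By the third property, this twin is not $\delta$-accurate.

2) The difference $M_+-M_-$ has the characteristic function $\big(1-\frac{1-\cos x}{2K}\big)^V\ge0$. On $[-\pi,\pi]$, we have $1-\cos x\ge2x^2/\pi^2$. Fourier inversion therefore gives, for every integer $j$,
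$$\mathbb P(M_+-M_-=j)\le\frac1{2\pi}\int_{\mathbb R}e^{-Vx^2/(\pi^2K)}\,dx\le\sqrt{K/V}.$$
Thus, $\mathbb P(|M_+-M_-|<T)\le(2T+1)\sqrt{K/V}$. Adding (9) proves the theorem. ∎

### C. Proof of Theorem 3

We proceed in four steps, of which the first is the usual local expansion of an M-estimator [13]:

1. Approximate the objective function by a quadratic function.
2. Reduce the claim to a bound on a variance.
3. Show that concavity of the quadratic function forces this variance to be large.
4. Specialize to the chain model.

*Proof.* 1) Let $\hat s_j^{[k]}$ be the source components scaled to unit sample variance. Since $\bar{\mathcal J}$ is invariant under sign changes, we may parametrize the CCVs near SCV $n$ by taking $u^{[k]}$ to be a positive multiple of
$$\hat s_n^{[k]}+V^{-1/2}\sum_{j\ne n}h_j(k)\,\hat s_j^{[k]}.$$
The condition $\operatorname{err}_n(\mathbf u)\le t/\sqrt V$ implies $|h_j(k)|\le t+o_P(1)$ for all $j$ and $k$.

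Let $Z^j_{kl}$ be $\sqrt V$ times the sample correlation of $s_n^{[k]}$ and $s_j^{[l]}$. By the central limit theorem, $(Z^j_{kl})_{k,l}$ converges in distribution to a zero-mean Gaussian array. The limiting covariance of $Z^j_{kl}$ and $Z^j_{k'l'}$ is $(\mathbf C_n)_{kk'}(\mathbf C_j)_{ll'}$.

Let $\widehat{\mathbf C}_n$ be the sample correlation matrix of SCV $n$. Expanding the covariance of $u^{[k]}$ and $u^{[l]}$ and their normalizations gives, for $k\ne l$,
$$\begin{aligned}V(\widehat{\mathbf C}_{\mathbf u}-\widehat{\mathbf C}_n)_{kl}=\sum_{j\ne n}\Big[&h_j(l)\big(Z^j_{kl}-(\mathbf C_n)_{kl}Z^j_{ll}\big)+h_j(k)\big(Z^j_{lk}-(\mathbf C_n)_{kl}Z^j_{kk}\big)\\&+(\mathbf C_j)_{kl}h_j(k)h_j(l)-\tfrac12(\mathbf C_n)_{kl}\big(h_j(k)^2+h_j(l)^2\big)\Big]+o_P(1).\end{aligned}$$
Terms with two different indices $j$ belong to the remainder, because the corresponding sample correlations are $O_P(V^{-1/2})$. The remainder and its first two derivatives with respect to the $\mathbf h_j$ are $o_P(1)$, uniformly on bounded sets.

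Define a symmetric matrix $\mathbf G$ by
$$G_{kl}=\frac{\partial\bar{\mathcal J}}{\partial c_{kl}}(\mathbf C_n)\quad(k\ne l),\qquad G_{kk}=-\sum_{l\ne k}G_{kl}(\mathbf C_n)_{kl}.$$
By the chain rule, with a remainder of the same kind,
$$V\big(\bar{\mathcal J}(\widehat{\mathbf C}_{\mathbf u})-\bar{\mathcal J}(\widehat{\mathbf C}_n)\big)=\sum_{j\ne n}\Big(\boldsymbol\xi_j^{\mathsf T}\mathbf h_j-\tfrac12\mathbf h_j^{\mathsf T}\mathbf H_j\mathbf h_j\Big)+o_P(1),$$
where $\mathbf H_j=-\mathbf G\circ\mathbf C_j$ and $\xi_j(l)=\sum_kG_{kl}Z^j_{kl}$.

2) We now take $j=n'$ and drop this index. The limiting covariance matrix of $\boldsymbol\xi$ is $\boldsymbol\Sigma=(\mathbf G\mathbf C_n\mathbf G)\circ\mathbf C_{n'}$. The entrywise product of positive semidefinite matrices is positive semidefinite [12]. Applying this to $\mathbf G\mathbf C_n\mathbf G$ and $\mathbf C_{n'}-\lambda\mathbf I$, and then using $\mathbf C_n\succeq\lambda\mathbf I$, gives
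$$\boldsymbol\Sigma\succeq\lambda^2\operatorname{diag}\big(\|\mathbf G\mathbf e_1\|^2,\dots,\|\mathbf G\mathbf e_K\|^2\big).\tag{11}$$
By regularity, $\boldsymbol\Sigma$ is positive definite.

On the event in the theorem, the first- and second-order conditions for a local maximum give
$$\mathbf H\mathbf h=\boldsymbol\xi+o_P(1),\qquad\lambda_{\min}(\mathbf H)\ge-o_P(1).$$
The matrix $\mathbf H$ is deterministic. If it has a negative eigenvalue, then $P_V(t)\to0$. If it has a null vector $\mathbf z\ne\mathbf 0$, the event requires $\mathbf z^{\mathsf T}\boldsymbol\xi=o_P(1)$. Since $\mathbf z^{\mathsf T}\boldsymbol\Sigma\mathbf z>0$, we again have $P_V(t)\to0$.

It remains to consider a positive definite $\mathbf H$. Put $\mathbf z=\mathbf H^{-1}\mathbf e_K$ and $\sigma^2=\mathbf z^{\mathsf T}\boldsymbol\Sigma\mathbf z$. The event requires $|\mathbf z^{\mathsf T}\boldsymbol\xi|\le t+o_P(1)$, so
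$$\limsup_{V\to\infty}P_V(t)\le\frac{2t}{\sqrt{2\pi}\,\sigma}\le\frac t\sigma.\tag{12}$$

3) For $\ell\le k<K$, set $w_k=G_{k,k+1}\rho_{n,k}$ and $q_k=\rho_{n',k}/\rho_{n,k}$, so that $|q_k|\ge1$. Set $w_K=0$. The rows $k>\ell$ of $\mathbf H$ are tridiagonal, with
$$H_{kk}=w_{k-1}+w_k,\qquad H_{k,k-1}=-q_{k-1}w_{k-1}.$$
Gaussian elimination from the last row upward has the pivots
$$\pi_K=w_{K-1},\qquad\pi_k=w_{k-1}+w_k-\frac{q_k^2w_k^2}{\pi_{k+1}}\quad(\ell<k<K).$$
They are positive because $\mathbf H$ is positive definite.

We claim that $\pi_k\le w_{k-1}$ for all $k>\ell$. This holds for $k=K$. If $0<\pi_{k+1}\le w_k$, then $q_k^2w_k^2/\pi_{k+1}\ge w_k$, and hence $\pi_k\le w_{k-1}$.

Let $\mathbf y=\mathbf H^{-1}\mathbf e_\ell$. The rows $k>\ell$ of $\mathbf H\mathbf y=\mathbf e_\ell$ give
$$y(k+1)=\frac{q_kw_k}{\pi_{k+1}}\,y(k),\qquad\ell\le k<K.$$
By the claim, $|y(k+1)|\ge|q_k||y(k)|$. The Cauchy–Schwarz inequality gives $y(\ell)=(\mathbf H^{-1})_{\ell\ell}\ge1/H_{\ell\ell}$, and symmetry gives $z(\ell)=y(K)$. Since $\|\mathbf G\mathbf e_\ell\|\ge|G_{\ell\ell}|=H_{\ell\ell}$, (11) yields
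$$\sigma\ge\lambda\,|z(\ell)|\,H_{\ell\ell}\ge\lambda\prod_{k=\ell}^{K-1}|q_k|.$$
Together with (12), this proves (3).

4) In the chain model, take $\lambda=1-2b$. Apply (3) to SCV 1 on the last $m$ links. After reversing the order of the datasets, apply it to SCV 2 on the first $m$ links. With $\sigma_0=(1-2b)\kappa^m$, this gives
$$\limsup_{V\to\infty}\mathbb P\big(\sqrt V\operatorname{err}(\mathbf u)\le t\big)\le2t/\sigma_0.$$
By Fatou's lemma, the left side of (4) is at least $\int_0^{\sigma_0/2}2t(1-2t/\sigma_0)\,dt=\sigma_0^2/12$. ∎

### D. Proof of Theorem 4

We proceed in three steps:

1. Locate the solution on the central link.
2. Propagate the error outward.
3. Bound the sampling error.

*Proof.* Put $\Delta=\sum_k\kappa^{m-|k-p|}\Delta_k$, so that $\Delta\ge\max_k\Delta_k$. The error is at most one, so we may assume $\Delta\le c_1$ for a small constant $c_1$. The constants $C$ and $C_1$ in steps 1 and 2 do not depend on $c_0$ and $c_1$, once these are small enough.

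1) Whiten each dataset with the inverse square root of its diagonal block of $\widehat{\mathbf C}_{\mathbf s}$. A CCV is then given by unit vectors $\mathbf v_k$, and its link correlations are $\mathbf v_k^{\mathsf T}\mathbf R_k\mathbf v_{k+1}$, where
$$\|\mathbf R_k\|\le1,\qquad\|\mathbf R_k-\operatorname{diag}(\rho_{1,k},\rho_{2,k})\|\le C\Delta_k.$$
For a solution, put $\tau_k=|v_k(1)/v_k(2)|$ and $Y=\max_k|v_k(1)|\le1$. Then $\operatorname{err}_2(\mathbf u)\le Y+C\Delta$.

For $\varepsilon\le1/2$, the weights of the noncentral links sum to at most $4\varepsilon$. Comparing the solution with the choice $\mathbf v_k=\mathbf e_2$ for all $k$ gives
$$\mathbf v_p^{\mathsf T}\operatorname{diag}(a,b)\mathbf v_{p+1}\ge b-C\Delta-8\varepsilon.$$
For both $k=p$ and $k=p+1$, the left side is at most $\sqrt{b^2-(b^2-a^2)v_k(1)^2}$. Hence, $\tau_p,\tau_{p+1}\le1$ for small $c_0$ and $c_1$.

2) Let $i$ be the inner neighbor of dataset $k$, that is, $i=k+1$ for $k\le p$ and $i=k-1$ otherwise. Let $l$ be the link between them. The objective function is affine in $\mathbf v_k$, with a gradient that is a positive multiple of
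$$\mathbf r=\begin{cases}\mathbf R_k\mathbf v_{k+1}+\varepsilon\mathbf R_{k-1}^{\mathsf T}\mathbf v_{k-1},&k\le p,\\\mathbf R_{k-1}^{\mathsf T}\mathbf v_{k-1}+\varepsilon\mathbf R_k\mathbf v_{k+1},&k>p.\end{cases}$$
The second term is absent at the ends of the chain. With $\zeta=\varepsilon(Y+\Delta)$, we have
$$|r(1)|\le\rho_{1,l}|v_i(1)|+C(\Delta_l+\zeta),\qquad|r(2)|\ge\rho_{2,l}|v_i(2)|-C\Delta_l-\varepsilon.$$

Suppose that $\tau_i\le1$. Then $|v_i(2)|\ge1/\sqrt2$, so $|r(2)|\ge a/2$ for small $c_0$ and $c_1$, and optimality gives $\mathbf v_k=\mathbf r/\|\mathbf r\|$. Dividing the two bounds and using $\tau_i\le\min\{1,\sqrt2Y\}$, we obtain
$$\tau_k\le\frac{\rho_{1,l}}{\rho_{2,l}}\,\tau_i+C(\Delta_l+\zeta).\tag{13}$$

On the central link, the ratio in (13) is $1/\kappa<1$. Applying (13) to $k=p$ and $k=p+1$ therefore gives $\tau_p,\tau_{p+1}\le C(\Delta_p+\zeta)$. On all other links, the ratio is at most $\kappa$. Iterating (13) outward gives, as long as the preceding values are at most one,
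$$\tau_k\le C_1(\Delta+\kappa^m\zeta)=C_1\big(\Delta+c_0(Y+\Delta)\big).$$
Choose $c_0\le\min\{1,1/(2C_1)\}$ and $c_1\le1/(4C_1)$. The right side is then at most $2C_1\Delta+Y/2\le1$, so the iteration reaches every dataset. As $Y\le\max_k\tau_k$, we conclude that $Y\le4C_1\Delta$. This proves the first claim.

3) The fourth moments of the source components are at most $4\mu$ for both distributions. Summing over the 16 entries of a block gives $\mathbb E\{\Delta_k^2\}\le64\mu/V$. Minkowski's inequality and the geometric sum of the weights then give $\mathbb E\{\Delta^2\}\le C\mu\kappa^{2m}/V$. ∎

### E. Proof of Theorem 5

*Proof.* Put $\Delta_*=\max_k\Delta_k$, which we may again assume to be below a small constant. The whitened matrix $\mathbf R_k$ of Appendix D is within $C\Delta_*$ of a diagonal matrix with entries $a$ and $b$. Apply the Davis–Kahan theorem [14] to $\mathbf R_k\mathbf R_k^{\mathsf T}$ and $\mathbf R_k^{\mathsf T}\mathbf R_k$, with the eigenvalue gap $b^2-a^2$. Up to order and sign, the two canonical directions in each dataset are then within $C\Delta_*$ of $\mathbf e_1$ and $\mathbf e_2$.

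Neighboring variables that estimate the same SCV thus have absolute correlation at least $a-C\Delta_*$. Those that estimate different SCVs have absolute correlation at most $C\Delta_*$. The matching is therefore correct, which proves the deterministic claims.

Products of two source components are subexponential with bounded norm for the Gaussian sources. For the sparse sources, their absolute values and variances are at most $4K$. By Bernstein's inequality [14] and a union bound,
$$\mathbb P(\Delta_*>x)\le CK\exp\Big(-\frac{V\min\{x,x^2\}}{C\mu}\Big).$$
Integration gives $\mathbb E\{\Delta_*^2\}\le C\mu\log K/V$ for $V\ge\mu\log K$. ∎
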